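# On the Capacity Region of the Amplitude Constrained Vector Gaussian Broadcast Channel With and Without Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-receiver broadcast channel with white Gaussian noise in dimension $n\ge2$ under the constraint $\|\mathbf X\|\le\mathsf R$. The message of the stronger receiver is either private or confidential. Below an explicit radius of order $\sqrt n$, the uniform input on a single sphere achieves the entire capacity region. For $\mathsf R=\sqrt{nP}$ with any fixed $P$ and fixed noise variances, the region is found in closed form, up to an error that vanishes as $n\to\infty$ without normalization by $n$. For sufficiently small positive $\mathsf R$, the optimization over the auxiliary random variable reduces exactly to a one-parameter family of strictly concave programs. Finally, as $\mathsf R\to0$ in fixed dimension, every optimal superposition code away from the corner points converges to Brownian motion stopped on two concentric spheres.

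## I. Introduction

A transmitter sends $\mathbf X\in\mathbb R^n$, with $\|\mathbf X\|\le\mathsf R$, to two receivers that observe
$$\mathbf Y_i=\mathbf X+\mathbf N_i,\qquad \mathbf N_i\sim\mathcal N(\mathbf 0,s_i\mathbf I),\qquad 0<s_1<s_2,$$
where the noise is independent of $\mathbf X$. For $\eta\in\{0,1\}$, let $\mathcal R$ be the closure of the set of nonnegative pairs $(r_1,r_2)$ such that
$$r_1\le I(\mathbf X;\mathbf Y_1|U)-\eta I(\mathbf X;\mathbf Y_2|U),\qquad r_2\le I(U;\mathbf Y_2)\tag{1}$$
for some Markov chain $U-\mathbf X-(\mathbf Y_1,\mathbf Y_2)$. For $\eta=0$, this is the capacity region of the degraded broadcast channel [2], [3]. For $\eta=1$, it is the capacity region with a common message of rate $r_2$ and a message of rate $r_1$ kept secret from the second receiver [4].

Favano, Barletta and Dytso [1] studied one corner of this region, the secrecy-capacity, and characterized when a single sphere achieves it. At that corner there is no auxiliary variable, the objective is concave, and symmetry leaves only a radial problem. On the rest of the boundary the objective is not concave and the law of $\mathbf X$ given $U$ is not isotropic. Our goal is to find what replaces Gaussian superposition coding there.

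### A. Notation

Logarithms are natural, and $\mathbf Z$ is a standard Gaussian vector. The ball and the sphere of radius $\mathsf R$ are $\mathcal B(\mathsf R)$ and $\mathcal C(\mathsf R)$. We put $\gamma_i=1/s_i$ and, for $\mathbf X\sim\pi$,
$$J(\gamma;\pi)=I(\mathbf X;\sqrt\gamma\mathbf X+\mathbf Z),\qquad \delta(\pi)=\mathsf R^2-\mathbb E\|\mathbf X\|^2 .$$
The law of $\mathbf X$ given $\sqrt\gamma\mathbf X+\mathbf Z=\mathbf y$ is $\pi^{\mathbf y}$, and its law given $U$ is $\pi_U$. The $\ell$-th cumulant tensor of $\pi$ is $\kappa_\ell(\pi)$. Tensors carry the Euclidean norm.

### B. Literature Review

Under an average-power constraint, Gaussian superposition is optimal for both values of $\eta$ [5], [6].

Under an amplitude constraint with one receiver, the optimal input lies on finitely many spheres [7]–[9]. The largest radius for which one sphere suffices was found in [10]. The scalar wiretap channel was treated in [11]. The single-sphere threshold of the vector wiretap channel was obtained in [1] under a sign-change hypothesis, which Liu, Xu and Xu [12] recently removed.

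Barletta and Dytso [13] proposed the wiretap channel as a first step toward amplitude constrained network problems. Bounds and asymptotics for the scalar peak-limited broadcast channel appear in [14]. The second-order analysis in [15] concerns a single block at fixed error probability, which is a different quantity from (1). For $n\ge2$, we know of no earlier determination of the optimal input or auxiliary variable away from the corners.

Our proofs borrow three ideas. The first is the classical sweeping (balayage) of a measure onto a boundary. The second is conditioning on a noisy observation, used by Eldan, Lehec and Shenfeld [19] to study the logarithmic Sobolev deficit. The third is the role of cumulants in derivatives of mutual information [21].

## II. Assumptions and Motivations

### A. Assumptions and Standard Identities

We assume $n\ge2$ and take (1) as the definition of $\mathcal R$. If $\Gamma$ is the posterior covariance matrix, then [16], [17]
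$$\partial_\gamma J=\tfrac12\mathbb E\operatorname{tr}\Gamma,\qquad \partial^2_\gamma J=-\tfrac12\mathbb E\operatorname{tr}\Gamma^2.\tag{2}$$
The information density of an input law $\nu$ is
$$i_\nu(\mathbf x)=\tfrac\gamma2\|\mathbf x\|^2-\mathbb E\log\int e^{\sqrt\gamma\,\mathbf x'\cdot(\sqrt\gamma\mathbf x+\mathbf Z)-\gamma\|\mathbf x'\|^2/2}\,d\nu(\mathbf x').$$
With $\pi_\theta=(1-\theta)\pi+\theta\pi'$, differentiation under the integral sign gives
$$J(\gamma;\pi')-J(\gamma;\pi)=\int_0^1\!\!\int i_{\pi_\theta}\,d(\pi'-\pi)\,d\theta,\tag{3}$$
$$\nabla^\ell\big(i_\nu(\mathbf x)-\tfrac\gamma2\|\mathbf x\|^2\big)=-\gamma^\ell\,\mathbb E\,\kappa_\ell\big(\nu^{\sqrt\gamma\mathbf x+\mathbf Z}\big),\qquad \ell\ge1.\tag{4}$$

### B. Weighted Sum-Rate

By time sharing, $\mathcal R$ is convex. It is therefore determined by $C(\mu)=\max_{\mathcal R}(r_1+\mu r_2)$ for $\mu>0$. Throughout, $\lambda=\mu+\eta$ and
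$$F_\lambda(\pi)=J(\gamma_1;\pi)-\lambda J(\gamma_2;\pi).$$
The chain rule gives
$$C(\mu)=\sup_{(U,\mathbf X)}\big\{\mathbb E F_\lambda(\pi_U)+\mu J(\gamma_2;P_{\mathbf X})\big\}.\tag{5}$$
A pair attaining this supremum is called *optimal for $\mu$*. Since $J$ is concave in $\gamma$ and vanishes at $\gamma=0$,
$$F_\lambda(\pi)\le(s_2/s_1-\lambda)J(\gamma_2;\pi).\tag{6}$$
Hence $C(\mu)=\mu\max_\pi J(\gamma_2;\pi)$ whenever $\lambda\ge s_2/s_1$.

### C. Connection to Brownian Motion

Gaussian superposition takes $U$ and $\mathbf X$ to be the positions of a Brownian motion at two fixed times. An amplitude constraint suggests using hitting times instead.

Let $\omega_{\mathbf m}$ be the *harmonic measure*: the law of the point where Brownian motion started at $\mathbf m\in\mathcal B(\mathsf R)$ first hits $\mathcal C(\mathsf R)$. Then $\omega_{\mathbf 0}$ is uniform and, for $\|\mathbf m\|<\mathsf R$,
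$$\frac{d\omega_{\mathbf m}}{d\omega_{\mathbf 0}}(\mathbf x)=\frac{\mathsf R^{n-2}(\mathsf R^2-\|\mathbf m\|^2)}{\|\mathbf x-\mathbf m\|^n}.$$
Every harmonic function $f$ satisfies $\int f\,d\omega_{\mathbf m}=f(\mathbf m)$. In particular, $\omega_{\mathbf m}$ has mean $\mathbf m$ and covariance $(\mathsf R^2-\|\mathbf m\|^2)\mathbf I/n$.

## III. Main Results

### A. A Small Amplitude Regime for the Whole Region

**Theorem 1.** *Let $\beta_i=\sqrt{1/4+\mathsf R^2/(ns_i)}-1/2$, and suppose that*
$$\beta_1<(1-\eta s_1/s_2)(1-\beta_2).\tag{7}$$
*Then, for every $\mu>0$,*
$$C(\mu)=\mu J(\gamma_2;\omega_{\mathbf 0})+\max_{\pi\text{ on }\mathcal C(\mathsf R)}F_\lambda(\pi).\tag{8}$$
*A pair is optimal for $\mu$ if and only if $\mathbf X$ is uniform on $\mathcal C(\mathsf R)$ and $\pi_U$ is almost surely a maximizer in (8).*

*Remark 1.* Condition (7) holds if $\eta=0$ and $\mathsf R^2\le\frac34ns_1$. It also holds if $\eta=1$ and $\mathsf R^2\le\frac12ns_1(1-s_1/s_2)$. We do not claim that (7) is necessary. The order $\sqrt n$ is best possible, because beyond a constant multiple of $\sqrt n$ the sphere already fails at the corner $r_2=0$ [1], [10], [12].

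### B. Large $n$ Asymptotics

Let $\mathsf R^2=nP$. For $a\in[0,P]$ and $v\ge0$, put $b=P-a$ and
$$\psi_s(a,v)=\frac12\left[\frac{v-a}{a+s}+\frac{2bv-a^2}{(a+s)^2}-\log\frac{s\,\big(s^2+2as+v(s+2P)\big)}{(a+s)^3}\right].$$
Let $v(a)$ be the solution $v\ge0$ of $H_v(s_1)=H_v(s_2)$, where
$$H_v(s)=\frac{a+s}{v+\tilde s}-\frac{2b}{a+s},\qquad \tilde s=\frac{s(s+2a)}{s+2P}.\tag{9}$$
This equation is at most quadratic in $v$. By Lemma 6 in the Appendix, its nonnegative solution is unique. Define
$$\Psi_i(a)=\frac n2\log\Big(1+\frac a{s_i}\Big)-\psi_{s_i}(a,v(a)).$$

**Theorem 2.** *Fix $P>0$, $s_1<s_2$ and $\eta$, and let $\mathsf R=\sqrt{nP}$. Let $\mathcal R^*$ be the convex hull of the rectangles $[0,r_1(a)^+]\times[0,r_2(a)^+]$, $0\le a\le P$, where*
$$r_1(a)=\Psi_1(a)-\eta\Psi_2(a),\qquad r_2(a)=\Psi_2(P)-\Psi_2(a).\tag{10}$$
*Then the Hausdorff distance between $\mathcal R$ and $\mathcal R^*$ tends to zero as $n\to\infty$. The same holds if $\mathbf X$ is required to be uniform on $\mathcal C(\mathsf R)$.*

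*Remark 2.* The rates are in nats per $n$-dimensional symbol, and (7) is not assumed. Dropping the terms $\psi$ gives the average-power region, so these terms are the limiting cost of the peak constraint. The parameter $v$ is the variance of the satellite codeword along the cloud center. For $0<a<P$ we have $0<v(a)<a$, so the best satellite is neither orthogonal to the cloud center nor white.

### C. Capacity Expression at Small Amplitude

**Theorem 3.** *Assume (7), $\mathsf R^2\le s_1/2$, $\mu>0$ and $\lambda\le s_2/s_1$. For each $\mathbf m\in\mathcal B(\mathsf R)$, the functional $F_\lambda$ is strictly concave on the laws on $\mathcal C(\mathsf R)$ with mean $\mathbf m$. Its unique maximizer $\pi^*_{\mathbf m}$ is invariant under the orthogonal maps that fix $\mathbf m$. For any unit vector $\mathbf e$,*
$$C(\mu)=\mu J(\gamma_2;\omega_{\mathbf 0})+\max_{0\le\rho\le\mathsf R}F_\lambda(\pi^*_{\rho\mathbf e}).$$
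*Every optimal pair satisfies $\pi_U=\pi^*_{\mathbb E[\mathbf X|U]}$ almost surely.*

Thus $U$ can be taken uniform on one sphere. For each radius of that sphere, what remains is a strictly concave program over the law of the scalar $\mathbf e\cdot\mathbf X$.

### D. The Optimal Code at Vanishing Amplitude

**Theorem 4.** *Fix $n\ge2$, $s_1<s_2$, $\eta$ and $\rho\in(0,1)$. Along a sequence $\mathsf R\to0$, let $(U,\mathbf X)$ be optimal for some $\mu=\mu(\mathsf R)>0$, and suppose that $2s_2I(U;\mathbf Y_2)/\mathsf R^2\to\rho^2$. Then*
$$\frac1{\mathsf R}\big(\mathbb E[\mathbf X|U],\,\mathbf X\big)\Longrightarrow(\mathbf W_{\tau_\rho},\mathbf W_{\tau_1}),$$
*where $\mathbf W$ is Brownian motion started at $\mathbf 0$ and $\tau_r$ is its hitting time of $\mathcal C(r)$. Moreover, the Prokhorov distance between the law of $\mathbf X/\mathsf R$ given $U$ and the harmonic measure on $\mathcal C(1)$ from $\mathbb E[\mathbf X|U]/\mathsf R$ tends to zero in probability.*

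## IV. Proof of Theorem 1

### A. Sweeping onto the Sphere

**Lemma 1.** *Let $\pi$ be a law on $\mathcal B(\mathsf R)$ and let $\hat\pi=\int\omega_{\mathbf x}\,d\pi(\mathbf x)$. If $\beta>0$ solves $\beta^2+\beta=\gamma\mathsf R^2/n$, then*
$$\tfrac\gamma2(1-\beta)\,\delta(\pi)\le J(\gamma;\hat\pi)-J(\gamma;\pi)\le\tfrac\gamma2\,\delta(\pi).$$

*Proof.* Fix a law $\nu$ on the ball and a point $\mathbf x$. Let $\mathbf M$ and $\Gamma$ be the mean and covariance of $\nu^{\sqrt\gamma\mathbf x+\mathbf Z}$, and put $V=\mathbb E\operatorname{tr}\Gamma$. By (4), $\Delta i_\nu(\mathbf x)=\gamma(n-\gamma V)$.

The Jacobian of $\mathbf M$ with respect to $\mathbf Z$ is $\sqrt\gamma\,\Gamma$. Therefore
$$\sqrt\gamma\,V=\mathbb E[\mathbf Z\cdot\mathbf M]\le\sqrt{n\,\mathbb E\|\mathbf M\|^2}\le\sqrt{n(\mathsf R^2-V)},$$
where the three steps use Gaussian integration by parts, the Cauchy–Schwarz inequality, and $\|\mathbf M\|^2+\operatorname{tr}\Gamma\le\mathsf R^2$. Squaring gives $\gamma V/n\le\beta$. Hence
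$$n\gamma(1-\beta)\le\Delta i_\nu\le n\gamma .$$

Start a Brownian motion $\mathbf W$ with law $\pi$, and let $\tau$ be its hitting time of the sphere. Dynkin's formula gives
$$n\mathbb E\tau=\delta(\pi),\qquad \int i_\nu\,d(\hat\pi-\pi)=\tfrac12\mathbb E\int_0^\tau\Delta i_\nu(\mathbf W_t)\,dt .$$
The claim now follows from (3). ∎

### B. Optimality of the Uniform Input

Suppose first that $\lambda\le s_2/s_1$. Keep $U$, and replace $\mathbf X$ by a sample from $\omega_{\mathbf X}$. This sweeps $P_{\mathbf X}$ and every $\pi_U$. Since $\mathbb E\delta(\pi_U)=\delta(P_{\mathbf X})$, Lemma 1 shows that the objective in (5) increases by at least $\delta(P_{\mathbf X})/2$ times
$$\gamma_1(1-\beta_1)-\lambda\gamma_2+\mu\gamma_2(1-\beta_2)\ge(\gamma_1-\eta\gamma_2)(1-\beta_2)-\gamma_1\beta_1>0.$$
The first inequality uses $\mu\gamma_2\le\gamma_1-\eta\gamma_2$, and the second is (7). So every input that is not supported on the sphere can be strictly improved.

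For a law $\pi$ on the sphere, the difference $J(\gamma_2;\omega_{\mathbf 0})-J(\gamma_2;\pi)$ is the relative entropy between the two output laws, because $i_{\omega_{\mathbf 0}}$ is constant on the sphere. It is positive unless $\pi=\omega_{\mathbf 0}$. This proves the upper bound in (8) and the conditions for equality.

A maximizer $\pi$ in (8) exists by weak compactness and continuity. Let $U$ be a Haar orthogonal matrix and let $\mathbf X=U\mathbf X'$, with $\mathbf X'\sim\pi$ independent of $U$. This pair attains the bound.

Now suppose that $\lambda>s_2/s_1$. By (6), $F_\lambda\le0$, with equality exactly at point masses. Condition (7) implies $\beta_2<1$, so Lemma 1 and the argument above show that $\omega_{\mathbf 0}$ is the unique maximizer of $J(\gamma_2;\cdot)$ on the ball. The choice $U=\mathbf X\sim\omega_{\mathbf 0}$ maximizes both terms in (5), and the theorem follows. ∎

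## V. Proof of Theorem 2

### A. A Gaussian Reference

Fix $a\ge0$ and a center $\mathbf m=c\mathbf e$, where $\|\mathbf e\|=1$ and $0\le c\le\mathsf R$. Put $g_s=\mathcal N(\mathbf m,(a+s)\mathbf I)$. For $\mathbf X\sim\pi$, let $\mathsf D_s(\pi)$ be the relative entropy of the law of $\mathbf X+\sqrt s\mathbf Z$ with respect to $g_s$. Expanding it gives
$$J(1/s;\pi)=\frac n2\log\Big(1+\frac as\Big)+\frac{\mathbb E\|\mathbf X-\mathbf m\|^2-na}{2(a+s)}-\mathsf D_s(\pi).\tag{11}$$

We associate with $a$ the weight $\lambda=(a+s_2)/(a+s_1)$. The middle terms of (11) then cancel in $F_\lambda$:
$$F_\lambda(\pi)=\frac n2\log\Big(1+\frac a{s_1}\Big)-\frac{\lambda n}2\log\Big(1+\frac a{s_2}\Big)-\operatorname{Def}(\pi),\tag{12}$$
where $\operatorname{Def}(\pi)=\mathsf D_{s_1}(\pi)-\lambda\mathsf D_{s_2}(\pi)$. In particular, $\operatorname{Def}$ does not depend on $\mathbf m$.

Entropy decay for the Ornstein–Uhlenbeck semigroup [18, Ch. 5] states that every law $q$ satisfies
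$$\lambda\,D\big(q*\mathcal N(\mathbf 0,(s_2-s_1)\mathbf I)\,\|\,g_{s_2}\big)\le D(q\|g_{s_1}).\tag{13}$$
Hence $\operatorname{Def}\ge0$. We will show that, near the sphere, its smallest limiting value is
$$\Phi(a,s_1,s_2)=\min_{v\ge0}\big[\psi_{s_1}(a,v)-\lambda\psi_{s_2}(a,v)\big].$$
By Lemma 6, this minimum is attained at $v(a)$ and is continuous in $(a,s_1,s_2)$.

Let $d=n-1$, and let $\mathbf y^\perp$ be the component of $\mathbf y$ orthogonal to $\mathbf e$. Define
$$T_s(\mathbf y)=\Big(\mathbf e\cdot\mathbf y-c,\ \frac{\|\mathbf y^\perp\|^2-d(a+s)}{\sqrt{2d}}\Big),\qquad \Lambda_s=\operatorname{diag}\big(a+s,(a+s)^2\big).$$
Under $g_s$, the direction of $\mathbf y^\perp$ is uniform and independent of $T_s$. The law $G_{n,s}$ of $T_s$ under $g_s$ converges to $G_s=\mathcal N(\mathbf 0,\Lambda_s)$.

Below, finite-dimensional objects are built from a sequence $a_n\to a$ in $[0,P]$, and limiting objects are built from $a$.

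**Lemma 2.** *Let $0\le s<s'$. Suppose that $T_s(\mathbf V_n)\Rightarrow T$, and put $T_n'=T_{s'}(\mathbf V_n+\sqrt{s'-s}\,\mathbf Z)$. Then $T_n'\Rightarrow T'$, where $T'$ is $T$ plus independent $\mathcal N(\mathbf 0,\Lambda_{s'}-\Lambda_s)$ noise. If $\|T_s(\mathbf V_n)\|^2$ is uniformly integrable, then also*
$$D(P_{T'_n}\|G_{n,s'})\to D(P_{T'}\|G_{s'}).$$

*Proof.* See the Appendix. ∎

### B. Achievability

Take $c=\sqrt{n(P-a_n)}$ and $A\sim\mathcal N(0,v)$, where $v=v(a)$. Let $c+A_n$ be $c+A$ clipped to $[-\mathsf R,\mathsf R]$. Define
$$\mathbf X=(c+A_n)\mathbf e+\sqrt{\mathsf R^2-(c+A_n)^2}\;\boldsymbol\Theta,$$
where $\boldsymbol\Theta$ is independent of $A$ and uniform on the unit sphere of $\mathbf e^\perp$. Then
$$T_0(\mathbf X)=\Big(A_n,\frac{a_n-2cA_n-A_n^2}{\sqrt{2d}}\Big)\to(A,-\sqrt{2b}A)\quad\text{in }L^2 .$$
Also $\mathbb E\|\mathbf X-\mathbf m\|^2-na_n=-2c\,\mathbb EA_n\to0$. Indeed, clipping is exponentially unlikely if $a>0$, and $A=0$ if $a=0$.

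The output is invariant under orthogonal maps fixing $\mathbf e$, so $\mathsf D_s$ equals the relative entropy of its statistic $T_s$. By Lemma 2, $\mathsf D_s$ converges to $D(\mathcal N(\mathbf 0,\Sigma_s)\|G_s)$, where
$$\Sigma_s=v\begin{pmatrix}1&-\sqrt{2b}\\-\sqrt{2b}&2b\end{pmatrix}+\Lambda_s-\Lambda_0 .$$
This relative entropy equals $\psi_s(a,v)$. By (11), the mutual information at receiver $i$ is $\Psi_i(a_n)+o(1)$.

For the uniform law, take $a=P$ and $c=0$. Then $T_0\Rightarrow(\mathcal N(0,P),0)$, with bounded fourth moments. Since $v(P)=P$, the same argument gives $J(\gamma_2;\omega_{\mathbf 0})=\Psi_2(P)+o(1)$.

Finally, let $U=\mathbf e$ be uniformly distributed. Then $\mathbf X\sim\omega_{\mathbf 0}$, and the bounds in (1) equal $r_i(a_n)+o(1)$. The convergent sequence $a_n$ was arbitrary, so the error is uniform over $[0,P]$.

### C. Converse Under Bounded Relative Entropy

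**Lemma 3.** *Let $a_n\to a>0$, and let $\pi_n$ be laws on $\mathcal B(\sqrt{nP})$. Suppose that $\delta(\pi_n)$ is bounded and that $\mathsf D_{s_1}(\pi_n)$ is bounded for some choice of centers. Then*
$$\liminf_n\operatorname{Def}(\pi_n)\ge\Phi(a,s_1,s_2).$$

*Proof.* We pass to a subsequence attaining the lower limit, and to further subsequences when needed.

*Step 1: the limit lies on a line.* The law of $T_{s_1}(\mathbf Y_1)$ has bounded relative entropy with respect to the tight sequence $G_{n,s_1}$, so it is tight. Since $\|\mathbf X\|^2\le nP$, the difference $T_{s_1}(\mathbf Y_1)-T_0(\mathbf X)$ is bounded in $L^2$. We may therefore assume that $T_0(\mathbf X)=(A_n,B_n)\Rightarrow(A,B)$. Now
$$\|\mathbf X\|^2-nP=(c^2+da_n-nP)+2cA_n+A_n^2+\sqrt{2d}\,B_n,$$
and the left side is bounded in $L^1$. Hence the deterministic term is $O(\sqrt n)$ and $c^2/n\to b$. Dividing by $\sqrt{2d}$ shows that
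$$B=c_0-\sqrt{2b}\,A\tag{14}$$
for a constant $c_0$.

Let $Q_i$ be the law of $(A,B)$ plus independent $\mathcal N(\mathbf 0,\Lambda_{s_i}-\Lambda_0)$ noise. By Lemma 2, $T_{s_1}(\mathbf Y_1)\Rightarrow Q_1$. Lower semicontinuity gives $D(Q_1\|G_{s_1})<\infty$, and hence $\mathbb EA^2<\infty$.

*Step 2: truncation.* Fix $\ell>0$. The event $\{\|T_{s_1}(\mathbf Y_1)\|\le\ell\}$ has probability $p_n\to p\in(0,1)$. Let $\mathbf V$ have the law of $\mathbf Y_1$ given this event. Put $\mathbf V'=\mathbf V+\mathbf W_{s_2-s_1}$, where $\mathbf W$ is an independent Brownian motion started at $\mathbf 0$.

The weighted average of the relative entropies of $\mathbf Y_1$ given the event and given its complement is $\mathsf D_{s_1}+h_{\rm b}(p_n)$, where $h_{\rm b}$ is the binary entropy. In particular, $D(P_{\mathbf V}\|g_{s_1})$ is bounded. Applying convexity to $\mathsf D_{s_2}$ and (13) to the complement gives
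$$\operatorname{Def}(\pi_n)\ge p_n\big[D(P_{\mathbf V}\|g_{s_1})-\lambda_nD(P_{\mathbf V'}\|g_{s_2})\big]-h_{\rm b}(p_n).\tag{15}$$

*Step 3: the angular part.* By the chain rule, each relative entropy in (15) is that of the corresponding statistic $T$ plus an angular term. The angular term is the conditional relative entropy, given $T$, of the orthogonal direction with respect to the uniform law. Call the two angular terms $\mathcal A$ and $\mathcal A'$.

The skew-product representation [22, §7.15] gives
$$\mathbf V^\perp+\mathbf W_t^\perp=S_t\,\boldsymbol\Theta\Big(\int_0^tS_u^{-2}\,du\Big).$$
Given $\mathbf V$, the process $S$ is a $d$-dimensional Bessel process and $\boldsymbol\Theta$ is an independent Brownian motion on the unit sphere of $\mathbf e^\perp$. The law of $S$ depends on $\mathbf V$ only through $T_{s_1}(\mathbf V)$. Thus, given $T_{s_1}(\mathbf V)$, further conditioning on $S$ and $\mathbf e\cdot\mathbf W$ does not change the law of $\boldsymbol\Theta(0)$. These variables together determine $T_{s_2}(\mathbf V')$.

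By the Bakry–Émery criterion [18, Ch. 5], running $\boldsymbol\Theta$ for time $t$ multiplies its relative entropy by at most $e^{-(d-2)t}$. Convexity of relative entropy therefore gives
$$\mathcal A'\le\mathcal A\cdot\sup\ \mathbb E\exp\Big(-(d-2)\int_0^{s_2-s_1}S_u^{-2}\,du\Big),$$
where the supremum is over the starting radii allowed by the truncation.

The process $S_t^2-S_0^2-td$ is a martingale with variance $O(d)$ on this time interval. By Doob's inequality, $S_t^2/d\to a+s_1+t$ in probability, uniformly in $t$ and in the starting radius. The supremum thus tends to $(a+s_1)/(a+s_2)=1/\lambda$. Since $\mathcal A$ is bounded,
$$\mathcal A-\lambda_n\mathcal A'\ge-o(1).$$

*Step 4: passage to the limit.* Let $Q_1^\ell$ be $Q_1$ conditioned on the disk of radius $\ell$, and put $Q_2^\ell=Q_1^\ell*\mathcal N(\mathbf 0,\Lambda_{s_2}-\Lambda_{s_1})$. In (15), use Step 3, lower semicontinuity for the first statistic, and Lemma 2 for the second. This yields
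$$\liminf_n\operatorname{Def}(\pi_n)\ge p\big[D(Q_1^\ell\|G_{s_1})-\lambda D(Q^\ell_2\|G_{s_2})\big]-h_{\rm b}(p).$$
The law $Q_2$ is a mixture that contains $Q_2^\ell$ with weight $p$. Hence $pD(Q_2^\ell\|G_{s_2})\le D(Q_2\|G_{s_2})+h_{\rm b}(p)$. Letting $\ell\to\infty$, so that $p\to1$, gives
$$\liminf_n\operatorname{Def}(\pi_n)\ge D(Q_1\|G_{s_1})-\lambda D(Q_2\|G_{s_2}).\tag{16}$$

*Step 5: the planar problem.* By (14), the observation with law $Q_i$ is equivalent to a scalar observation of $A$ in Gaussian noise. Its inverse noise variance is $1/s_i+2b/(s_i^2+2as_i)=1/\tilde s_i$, and $\tilde s_1<\tilde s_2$. With $I_i=I(A;A+\sqrt{\tilde s_i}Z)$,
$$D(Q_i\|G_{s_i})=\frac{\mathbb EA^2}{2(a+s_i)}+\frac{\mathbb EB^2}{2(a+s_i)^2}-I_i+k_i,$$
where $k_i$ does not depend on the law of $(A,B)$. In (16), the terms in $\mathbb EA^2$ cancel, and $\mathbb EB^2$ has a positive coefficient.

Define $v$ by $I_1=\frac12\log(1+v/\tilde s_1)$. Then $v\le\operatorname{Var}A$, so $\mathbb EB^2\ge2bv$. The entropy power inequality gives $I_2\ge\frac12\log(1+v/\tilde s_2)$. Both bounds are equalities when $A\sim\mathcal N(0,v)$ and $c_0=0$. Hence the right side of (16) is at least $\psi_{s_1}(a,v)-\lambda\psi_{s_2}(a,v)\ge\Phi(a,s_1,s_2)$. ∎

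### D. Reduction to Bounded Relative Entropy

A bounded deficit does not imply bounded relative entropy, since $\pi$ may consist of several distant clusters. A weak observation of $\mathbf X$ removes this difficulty.

**Lemma 4.** *Let $a>0$, $0<\gamma_0<\gamma_2$ and $\mathbf X\sim\pi$. Let $\pi'$ be the posterior law given $\sqrt{\gamma_0}\mathbf X+\mathbf Z$. Put*
$$a'=\frac a{1+a\gamma_0},\qquad s_i'=\frac1{\gamma_i-\gamma_0},\qquad \lambda'=\frac{a'+s_2'}{a'+s_1'}.$$
*Let $\mathsf D_i'=\mathsf D_{s_i'}(\pi')$, computed with parameter $a'$ and centered at the mean of $\pi'$. Then $\lambda'>\lambda$ and*
$$\operatorname{Def}(\pi)\ge\frac\lambda{\lambda'}\,\mathbb E[\mathsf D_1'-\lambda'\mathsf D_2']+\Big(1-\frac\lambda{\lambda'}\Big)\mathbb E\mathsf D_1'.\tag{17}$$

*Proof.* Put $\alpha=a/(1+a\gamma)$ and $t=a-\alpha$, and let $t_i$ correspond to $\gamma_i$ for $i=0,1,2$. Define
$$L(t)=\tfrac n2\log(1+a\gamma)-J(\gamma;\pi).$$
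Since $dt/d\gamma=\alpha^2$, identity (2) gives
$$L'=\frac{n\alpha-\mathbb E\operatorname{tr}\Gamma}{2\alpha^2},\qquad L''=\frac{\mathbb E\|\Gamma-\alpha\mathbf I\|^2}{2\alpha^4}\ge0.$$
Let $\tilde L\ge0$ be $L$ minus its tangent line at $t_0$.

We have $\mathbb EJ(\gamma_i-\gamma_0;\pi')=J(\gamma_i;\pi)-J(\gamma_0;\pi)$ and $t_i-t_0=a'^2/(a'+s_i')$. Applying (11) to $\pi'$ and averaging therefore gives $\mathbb E\mathsf D_i'=\tilde L(t_i)$. Moreover,
$$\lambda=\frac{t_1}{t_2}<\frac{t_1-t_0}{t_2-t_0}=\lambda'.$$

The functional $f\mapsto f(t_1)-\lambda f(t_2)+(\lambda-1)f(0)$ vanishes on affine functions, and its value at $L$ is $\operatorname{Def}(\pi)$. Hence $\operatorname{Def}(\pi)\ge\tilde L(t_1)-\lambda\tilde L(t_2)$, which equals the right side of (17). ∎

### E. Completing the Converse

Let $a_n\to a$ in $[0,P]$, and put $\mu_n=\lambda_n-\eta$. These weights are bounded and bounded away from zero. Take pairs $(U,\mathbf X)$ that come within $1/n$ of $C(\mu_n)$.

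Apply (12) to $\pi_U$, and apply (11) to $P_{\mathbf X}$ with parameter $P$ and center $\mathbf 0$. The objective in (5) then equals the logarithmic terms of these identities minus
$$\mathbb E\operatorname{Def}(\pi_U)+\frac{\mu_n\,\delta(P_{\mathbf X})}{2(P+s_2)}+\mu_nD\big(P_{\mathbf Y_2}\|\mathcal N(\mathbf 0,(P+s_2)\mathbf I)\big).\tag{18}$$
All three terms are nonnegative. By Section V-B, their sum is bounded.

Since $\delta(P_{\mathbf X})$ is bounded, the statistic $(\|\mathbf Y_2\|^2-n(P+s_2))/\sqrt{2n}$ converges to $\mathcal N(0,s_2^2+2Ps_2)$. Under the reference law, it converges to $\mathcal N(0,(P+s_2)^2)$. By data processing and lower semicontinuity, the relative entropy in (18) has lower limit at least $\psi_{s_2}(P,P)$.

Next we show that
$$\liminf_n\mathbb E\operatorname{Def}(\pi_U)\ge\Phi(a,s_1,s_2).\tag{19}$$
For $a=0$, the right side is zero. For $a>0$, fix $\gamma_0$, apply Lemma 4 to $\pi_U$, and average over $U$. The quantity $\mathsf D_1'-\lambda'\mathsf D_2'$ is nonnegative by (13), so (17) shows that $\mathbb E\mathsf D_1'$ is bounded. So is $\mathbb E\delta(\pi')=\delta(P_{\mathbf X})$.

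By Markov's inequality, both $\mathsf D_1'$ and $\delta(\pi')$ are at most $K$ with probability $1-O(1/K)$. Lemma 3 holds for arbitrary sequences, so its bound is uniform over such laws. Letting $n\to\infty$ and then $K\to\infty$ in (17) gives
$$\liminf_n\mathbb E\operatorname{Def}(\pi_U)\ge\frac{\lambda}{\lambda'}\,\Phi(a',s_1',s_2').$$
Letting $\gamma_0\to0$ proves (19).

These bounds give $C(\mu_n)\le r_1(a_n)+\mu_nr_2(a_n)+o(1)$. By compactness, the error is uniform over all weights associated with some $a\in[0,P]$.

Smaller weights are covered by the case $a=P$, because $C$ is nondecreasing and $r_2(P)=0$. Larger weights are covered by the case $a=0$, because $C(\mu)/\mu$ is then constant by (6) and $r_1(0)=0$. Together with Section V-B, this shows that the support functions of $\mathcal R$ and $\mathcal R^*$ differ by $o(1)$, uniformly over unit directions. The achieving inputs are uniform on the sphere, so both claims follow. ∎

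## VI. Proof of Theorem 3

We use the following inequality of Cordero-Erausquin, Fradelizi and Maurey [20]. Suppose that a density $p$ satisfies $-\nabla^2\log p\succeq\alpha\mathbf I$ with $\alpha>0$, and that $f\in L^2(p)$ is smooth with $\int\nabla f\,p=\mathbf 0$. Then
$$\operatorname{Var}_pf\le\frac1{2\alpha}\int\|\nabla f\|^2p.\tag{20}$$

Let $\pi\ne\pi'$ be laws on the sphere with the same mean, and let $0<\theta<1$. Denote by $p_s$ and $q_s$ the convolutions of $\pi_\theta$ and $\pi'-\pi$ with $\mathcal N(\mathbf 0,s\mathbf I)$. The function $h=q_s/p_s$ is bounded and has bounded derivatives. Put $\chi(s)=\int h^2p_s>0$. Direct differentiation and the heat equation give
$$\partial_\theta^2J(1/s;\pi_\theta)=-\chi(s),\qquad \chi'(s)=-\int\|\nabla h\|^2p_s .$$

Because the means agree, $h$ is orthogonal in $L^2(p_s)$ to all affine functions. Also,
$$-\nabla^2\log p_s=\mathbf I/s-\Gamma/s^2\succeq\alpha\mathbf I,\qquad \alpha=(1-\mathsf R^2/s)/s .$$
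With $\mathbf c=\int\nabla h\,p_s$, orthogonality and (20) give
$$\chi(s)\le\operatorname{Var}_{p_s}(h-\mathbf c\cdot\mathbf y)\le\frac1{2\alpha}\int\|\nabla h-\mathbf c\|^2p_s\le-\frac{\chi'(s)}{2\alpha}.$$
Hence $(s\chi)'\le(2\mathsf R^2/s-1)\chi<0$ for $s>s_1$. It follows that
$$\partial_\theta^2F_\lambda(\pi_\theta)=-\chi(s_1)+\lambda\chi(s_2)\le-\chi(s_1)+\frac{s_2}{s_1}\chi(s_2)<0.$$

Strict concavity makes $\pi^*_{\mathbf m}$ unique. Uniqueness and the orthogonal invariance of $F_\lambda$ give its symmetry. The remaining statements follow from Theorem 1. ∎

## VII. Proof of Theorem 4

### A. Comparing Laws with Matching Moments

Rescale all laws to the unit sphere. For $\gamma\le1$, the total variation distance between $\pi^{\mathbf y}$ and $\pi$ is $O(\sqrt\gamma(1+\|\mathbf y\|))$. So posterior cumulants converge in mean to prior cumulants as $\gamma\to0$, uniformly in $\pi$. In particular, if $\Sigma$ is the covariance of $\pi$, then (2) gives the uniform expansion
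$$J(\gamma;\pi)=\tfrac\gamma2\operatorname{tr}\Sigma-\tfrac{\gamma^2}4\operatorname{tr}\Sigma^2+o(\gamma^2).\tag{21}$$

**Lemma 5.** *Fix $j\ge2$. As $\gamma\to0$, uniformly over laws $\pi,\pi'$ on $\mathcal C(1)$ whose moments of order less than $j$ agree,*
$$J(\gamma;\pi')-J(\gamma;\pi)=\frac{\gamma^j}{2\,j!}\big(\|\kappa_j(\pi)\|^2-\|\kappa_j(\pi')\|^2\big)+o(\gamma^j).$$

*Proof.* Put $E=\int\mathbf x^{\otimes j}d(\pi'-\pi)$. Then $\kappa_j(\pi_\theta)=\kappa_j(\pi)+\theta E$.

In (3), the term $\gamma\|\mathbf x\|^2/2$ integrates to zero. Expand the rest of $i_{\pi_\theta}$ at $\mathbf 0$ by (4). The terms of degree less than $j$ integrate to zero, and the remainder after degree $j$ is $O(\gamma^{j+1})$. The term of degree $j$ contributes
$$-\frac{\gamma^j}{j!}\langle\kappa_j(\pi)+\theta E,E\rangle+o(\gamma^j).$$
Integrating over $\theta$ proves the claim. ∎

### B. The Radius of the Cloud Center

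Put $\epsilon=\mathsf R^2$. For small $\epsilon$, Theorem 1 applies, so $\pi_U$ is almost surely a maximizer in (8).

If $\lambda>s_2/s_1$, these maximizers are point masses, and $I(U;\mathbf Y_2)\sim\epsilon/(2s_2)$. This contradicts $\rho<1$. So eventually $\lambda\le s_2/s_1$. Put $w_j=\gamma_1^j-\lambda\gamma_2^j$. For each $j\ge2$, the number $w_j$ stays between two positive constants.

For a rescaled law $\pi$ with mean $\mathbf m$, put $u=\operatorname{tr}\Sigma=1-\|\mathbf m\|^2$. By (21) and $\operatorname{tr}\Sigma^2\ge u^2/n$,
$$\frac{J(\epsilon\gamma_1;\pi)-\lambda J(\epsilon\gamma_2;\pi)}{\epsilon^2}\le\frac{w_1}{2\epsilon}u-\frac{w_2}{4n}u^2+o(1).$$
Harmonic measures attain this bound up to $o(1)$, and they realize every $u\in[0,1]$. The quadratic on the right is uniformly strongly concave. Hence all maximizers in (8) have $u=u_\epsilon+o(1)$, where $u_\epsilon$ maximizes the quadratic on $[0,1]$.

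By (21) again, $2s_2I(U;\mathbf Y_2)/\epsilon=1-u_\epsilon+o(1)$. Therefore $\|\mathbf m\|\to\rho$, uniformly over the maximizers.

### C. Identifying the Limit

Let $\pi_\epsilon$ be maximizers that converge weakly to a law $\pi$ with mean $\mathbf m$. Then $\|\mathbf m\|=\rho<1$. We show by induction that $\pi$ and $\omega_{\mathbf m}$ have the same moments. Suppose this holds for all orders less than $j$, where $j\ge2$.

On the finite-dimensional space of polynomials of degree less than $j$ restricted to the sphere, let $f_\epsilon$ represent the functional $\pi_\epsilon-\omega_{\mathbf m}$ in the inner product of $L^2(\omega_{\mathbf m})$. By the induction hypothesis, $f_\epsilon\to0$ uniformly. Thus $(1+f_\epsilon)\omega_{\mathbf m}$ is eventually a probability law on the sphere. It has the same moments as $\pi_\epsilon$ in orders less than $j$, and it converges to $\omega_{\mathbf m}$.

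Compare this law with the maximizer $\pi_\epsilon$ by Lemma 5, at both receivers. Dividing by $w_j\epsilon^j$ and passing to the limit gives
$$\|\kappa_j(\pi)\|\le\|\kappa_j(\omega_{\mathbf m})\|.\tag{22}$$

The tensor
$$E=\kappa_j(\pi)-\kappa_j(\omega_{\mathbf m})=\int\mathbf x^{\otimes j}d(\pi-\omega_{\mathbf m})$$
is traceless, because contracting two indices of $\mathbf x^{\otimes j}$ on the unit sphere gives $\mathbf x^{\otimes(j-2)}$.

If $\mathbf z\in\mathbb C^n$ satisfies $\sum_kz_k^2=0$, then $e^{t\mathbf z\cdot\mathbf x}$ is harmonic in $\mathbf x$. Hence $\int e^{t\mathbf z\cdot\mathbf x}d\omega_{\mathbf m}=e^{t\mathbf z\cdot\mathbf m}$ for all $t$, and so $\kappa_j(\omega_{\mathbf m})$ annihilates $\mathbf z^{\otimes j}$. These tensors span the traceless symmetric tensors of order $j$ [23, Introduction, §3]. Therefore $\kappa_j(\omega_{\mathbf m})\perp E$, and
$$\|\kappa_j(\pi)\|^2=\|\kappa_j(\omega_{\mathbf m})\|^2+\|E\|^2 .$$
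By (22), $E=0$. This completes the induction, so $\pi=\omega_{\mathbf m}$.

By compactness, the maximizers become uniformly close to the harmonic measures of their own means. This is the second claim of the theorem.

Finally, let $\zeta$ be any limit law of $\mathbb E[\mathbf X|U]/\mathsf R$. It is supported on $\mathcal C(\rho)$. Since $\mathbf X$ is uniform, $\int\omega_{\mathbf m}\,d\zeta(\mathbf m)=\omega_{\mathbf 0}$. Thus $\zeta$ annihilates every nonconstant homogeneous harmonic polynomial, so $\zeta$ is uniform on $\mathcal C(\rho)$. The strong Markov property identifies the joint limit as the law of $(\mathbf W_{\tau_\rho},\mathbf W_{\tau_1})$. ∎

## VIII. Conclusion

Below an explicit radius of order $\sqrt n$, a single sphere achieves the whole two-receiver capacity region, with or without secrecy. At any fixed power per dimension, it achieves the region up to a vanishing error as $n\to\infty$, and (10) gives that region in closed form. At vanishing amplitude, the optimal layering replaces the fixed times of Gaussian superposition by hitting times.

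Three questions remain open: the exact largest radius in Theorem 1, the rate of convergence in Theorem 2, and whether the symmetry in Theorem 3 persists up to radii of order $\sqrt n$.

## Appendix

**Lemma 6.** *For $a\in[0,P]$, the equation $H_v(s_1)=H_v(s_2)$ has a unique solution $v(a)\ge0$. This solution minimizes $\psi_{s_1}(a,v)-\frac{a+s_2}{a+s_1}\psi_{s_2}(a,v)$ over $v\ge0$, and it is continuous in $(a,s_1,s_2)$. Moreover, $v(0)=0$, $v(P)=P$, and $0<v(a)<a$ for $0<a<P$.*

*Proof.* Differentiation gives $2(a+s)\partial_v\psi_s=1-H_v(s)$. So the derivative of the objective has the sign of $H_v(s_2)-H_v(s_1)$. After multiplication by $(v+\tilde s_1)(v+\tilde s_2)$, this difference becomes
$$2b\Big(\frac1{a+s_1}-\frac1{a+s_2}\Big)(v+\tilde s_1)(v+\tilde s_2)+(s_2-s_1)v+\text{const},$$
which is strictly increasing for $v\ge0$. With $y=a+s$,
$$H_0(s)=1+\frac as+\frac{2a^2b}{s(s+a)(s+2a)},\qquad H_a(s)=1-\frac{4ab(y+b)}{y(y^2+ay+2ab)} .$$
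The first function is strictly decreasing if $a>0$, and constant otherwise. The second is strictly increasing if $ab>0$, and constant otherwise. This locates the root. Continuity follows from its uniqueness in the compact interval $[0,P]$. ∎

*Proof of Lemma 2.* Put $\epsilon=s'-s$. Given $\mathbf V_n$, the two coordinates of $T_n'-T_s(\mathbf V_n)$ are independent. They equal
$$\sqrt\epsilon\,\mathbf e\cdot\mathbf Z\qquad\text{and}\qquad\frac{2\sqrt\epsilon\,\mathbf V_n^\perp\cdot\mathbf Z+\epsilon(\|\mathbf Z^\perp\|^2-d)}{\sqrt{2d}} .$$
Since $\|\mathbf V_n^\perp\|^2/d\to a+s$ in probability, the conditional law of the second coordinate converges to $\mathcal N(0,2\epsilon(a+s)+\epsilon^2)$. This proves the first claim.

Now assume uniform integrability. The increments then have bounded fourth moments, so $\|T_n'\|^2$ is also uniformly integrable.

By the formula for the noncentral chi-square characteristic function, for $d\ge4$ the characteristic function of $T_n'$ is bounded in modulus by
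$$e^{-\epsilon u_1^2/2}\big(1+2\epsilon^2u_2^2/d\big)^{-d/4}\le e^{-\epsilon u_1^2/2}\big(1+\epsilon^2u_2^2/2\big)^{-1}.$$
This bound is integrable. Hence the densities $p_n$ of $T_n'$ are bounded by a constant $K$ and converge pointwise. Fatou's lemma, applied to $p_n\log(K/p_n)$, shows that the differential entropies satisfy $\liminf h(T_n')\ge h(T')$.

Write $T_n'=(A_n',B_n')$, $y=a_n+s'$ and $x=B_n'\sqrt{2/d}/y$. By Stirling's formula, minus the logarithm of the density of $G_{n,s'}$ at $T_n'$ is
$$\log(2\pi y^{3/2})+o(1)+\frac{A_n'^2}{2y}+\frac d2\big(x-\log(1+x)\big)+\log(1+x).$$
The sum of the last two terms differs from $B_n'^2/(2y^2)$ by a quantity tending to zero in probability. On the event $\{1+x\ge\epsilon/(2y)\}$, this sum is bounded in absolute value by a constant times $1+B_n'^2$.

The variable $1+x$ stochastically dominates $\epsilon\chi_d^2/(dy)$. So the complementary event is exponentially unlikely, and the negative part of $\log(1+x)$ is bounded in $L^2$. By the Cauchy–Schwarz inequality, that event contributes $o(1)$ to the expectation.

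The cross-entropies therefore converge, and $\limsup D(P_{T_n'}\|G_{n,s'})\le D(P_{T'}\|G_{s'})$. Lower semicontinuity gives the reverse inequality. ∎

## References

[1] A. Favano, L. Barletta, and A. Dytso, "On the capacity achieving input of amplitude constrained vector Gaussian wiretap channel," arXiv:2202.00586, 2022. Extended version: arXiv:2208.03384.

[2] P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] R. G. Gallager, "Capacity and coding for degraded broadcast channels," *Probl. Inf. Transm.*, vol. 10, 1974.

[4] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[5] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[6] Y. Liang, H. V. Poor, and S. Shamai, "Secure communication over fading channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

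[7] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, 1971.

[8] S. Shamai and I. Bar-David, "The capacity of average and peak-power-limited quadrature Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[9] B. Rassouli and B. Clerckx, "On the capacity of vector Gaussian channels with bounded inputs," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[10] A. Dytso, M. Al, H. V. Poor, and S. Shamai, "On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[11] O. Ozel, E. Ekrem, and S. Ulukus, "Gaussian wiretap channel with amplitude and variance constraints," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] G. Liu, G. Xu, and G. Xu, "When does a zero symbol improve secrecy? Optimal signaling for peak-constrained Gaussian wiretap channels," arXiv:2612.10847, 2026.

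[13] L. Barletta and A. Dytso, "Scalar Gaussian wiretap channel: Properties of the support size of the secrecy-capacity-achieving distribution," arXiv:2109.01566, 2021.

[14] A. Chaaban, Z. Rezki, and M.-S. Alouini, "On the capacity of the intensity-modulation direct-detection optical broadcast channel," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

[15] V. Y. F. Tan, "Second-order asymptotics for the scalar Gaussian broadcast channel," arXiv:2611.01583, 2026.

[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[18] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

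[19] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 56, 2020.

[20] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

[21] M. Ledoux, "Heat flow derivatives and minimum mean-square error in Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[22] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths*. Springer, 1965.

[23] S. Helgason, *Groups and Geometric Analysis*. Academic Press, 1984.
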